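# Tight Lower Bounds for Stochastic and Sign-Based Methods in Every Dimension $d\ge 16$

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2025) prove that signSGD with momentum converges at rate $\mathcal O(d^{1/2}T^{-1/4})$ in the $l_1$-norm, and that a distributed one-bit variant converges at rate $\mathcal O(d^{1/4}T^{-1/4})$ in the $l_2$-norm. The classical lower bound cited for the sharpness of these rates needs a dimension $d$ that grows polynomially with $T$. We remove this requirement for unconstrained smooth nonconvex problems. For every $d\ge16$ and every $T$, we determine the minimax rate under fresh Gaussian gradient noise, over all randomized algorithms and up to an absolute constant. For fixed smoothness, initial gap and positive noise variance, it is $\Theta(d^{1/2}T^{-1/4})$ in the $l_1$-norm and $\Theta(T^{-1/4})$ in the $l_2$-norm. We also consider $n$ nodes that send unbiased signs of their momenta. For $d\ge16$ and $T$ at least a problem-dependent constant times $\max\{1,d/n\}$, every server rule has worst-case $l_2$ error $\Omega(d^{1/4}(nT)^{-1/4})$, even with exact and identical local gradients.

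## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$
where $f$ is smooth and possibly nonconvex. An algorithm observes noisy gradients at $T$ points and must return a point with a small gradient.

Sign-based methods for problem (1) keep one bit per coordinate of a gradient estimate (Bernstein et al., 2018). Jiang et al. (2025) show that the momentum version, Signum, achieves an expected $l_1$ gradient norm of $\mathcal O(d^{1/2}T^{-1/4})$. Their distributed method MVSM-v2 achieves an expected $l_2$ gradient norm of $\mathcal O(d^{1/4}T^{-1/4})$. They cite Arjevani et al. (2023) for optimality in $T$, and they give evidence, but no proof, that the factor $d^{1/2}$ is necessary.

The cited lower bound does not reach the regime that these guarantees describe. Its hard functions have at least order $\sqrt T$ coordinates, so $d^{1/2}T^{-1/4}$ does not even tend to zero on them. For a fixed model trained for a long time, a better exponent of $T$ remained possible. Low dimension does sometimes help: with exact gradients, gradient descent can be beaten polynomially when $d=1$ (Chewi et al., 2023).

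We show that sixteen dimensions already rule out any such gain. Our contributions are as follows.

- For every $d\ge16$ and every $T$, we determine the minimax rate of problem (1) under fresh Gaussian noise, in both norms and with no logarithmic gap. The rate of Signum is therefore optimal jointly in $d$ and $T$, and the $\epsilon^{-4}$ complexity of SGD is optimal in dimension 16.
- For $d\ge16$ and $T\gtrsim\max\{1,d/n\}$, no server that receives the messages of MVSM can beat $d^{1/4}(nT)^{-1/4}$ in the $l_2$-norm. This holds for every momentum parameter and with an unlimited downlink. Hence MVSM-v2 is optimal for these messages when $n$ is bounded.
- With exact gradients and $d\ge16$, randomized algorithms need $\Omega(\epsilon^{-2})$ queries. The best fixed-dimensional bound known to us loses a polylogarithmic factor, although it applies from $d=6$.

## 2 Related Work

We first review results on particular methods, and then lower bounds that hold for all algorithms.

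### 2.1 Sign-Based Methods and Their Limits

Bernstein et al. (2018; 2019) analyze signSGD with large batches or with unimodal symmetric noise. Sun et al. (2023) avoid these conditions through momentum, and Jiang et al. (2025) improve their dimension factor from $d$ to $d^{1/2}$. Jin et al. (2020) use randomized signs for heterogeneous nodes. Jiang, Li and Zhang (2026) obtain faster distributed rates by evaluating one sample at two points under mean-squared smoothness. That oracle is stronger than the one studied here.

Several lower bounds concern a fixed update rule. Drori and Shamir (2020) treat SGD, and Jiang, Maladkar and Mokhtari (2025) treat SGD in the $l_1$-norm. Tao et al. (2026a; 2026b) treat signSGD, including its momentum version with fixed hyperparameters in fixed dimension $d\ge3$. These results leave room for a different algorithm to do better.

### 2.2 Lower Bounds for All Algorithms

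Carmon et al. (2020) and Arjevani et al. (2023) prove the $\epsilon^{-2}$ and $\epsilon^{-4}$ bounds in dimension polynomial in $1/\epsilon$. We make no novelty claim for that regime.

For exact oracles in low dimension, see Bubeck and Mikulincer (2020), Chewi et al. (2023), and Hollender and Zampetakis (2023). The closest result is the preprint arXiv:2612.42959. It shows that, for exact oracles on $\mathbb R^d$ with fixed $d\ge6$, randomized algorithms improve on gradient descent by at most a polylogarithmic factor. We know of no earlier $\epsilon^{-4}$ bound for all algorithms in fixed dimension.

Hiding a random descending path goes back to Aldous (1983), and Bubeck and Mikulincer (2020) use it for stationary points. Cutting the path at a random position is in the spirit of the snake argument of Aaronson (2006). Our proof adds a multiscale smooth embedding of the path and a change of measure that handles all scales at once.

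## 3 Lower Bounds in the Centralized Setting

This section specifies the model, states the first lower bound, and discusses its scope.

### 3.1 Assumptions

We write $\|\cdot\|$ for the $l_2$-norm and start every algorithm at $x_1=0$.

**Assumption 1** (Smoothness and initial gap). The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2** (Gaussian noise). The query $x_t$ is answered by $\nabla f(x_t)+\xi_t$, where the vectors $\xi_t\sim\mathcal N(0,\sigma^2I/d)$ are independent.

An *algorithm* chooses $x_2,\dots,x_T$ and an output $\hat x$ as measurable functions of the previous answers and an independent random seed. It may know all parameters, and $\hat x$ need not be a queried point.

**Remark:** These conditions imply both sets of centralized assumptions of Jiang et al. (2025). The total variance is $\sigma^2$, and their separable assumptions hold with $L_i=L$ and $\sigma_i=\sigma/\sqrt d$. The noise is also unimodal and symmetric.

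### 3.2 The Lower Bound

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Let $d\ge16$, $T\ge1$, $L,\Delta>0$ and $\sigma\ge0$. For every algorithm, there is a $C^\infty$ function $f$ satisfying Assumption 1 such that, under Assumption 2,
$$
\sqrt d\;\mathbb E\|\nabla f(\hat x)\|\ \ge\ \mathbb E\|\nabla f(\hat x)\|_1\ \ge\ c\sqrt d\,\min\left\{\sqrt{L\Delta},\ \sqrt{\frac{L\Delta}{T}}+\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}\right\}.
$$

**Remark:** For fixed $L,\Delta,\sigma>0$, the $l_1$ bound is $\Omega(d^{1/2}T^{-1/4})$, which matches Theorem 3.2 of Jiang et al. (2025). In their separable notation, the stochastic term equals $(\|\vec L\|_1\Delta\|\vec\sigma\|_1^2/T)^{1/4}$. Thus their Theorem 3.1 also has the optimal order in $T$ when the $L_i$ and $\sigma_i$ are uniform.

**Source of the Improvement:** A hidden path that descends for $K$ steps ends at depth about $K$. Smoothness makes its valley wide, and in low dimension an algorithm can follow a wide valley in long strides. Earlier chain constructions prevent this by spending a new coordinate on each step.

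We instead store the depth in nested flat terraces. From time to time a terrace fades out and leaves only a thin column. The column moves to a random place and then widens again. To locate the column, the algorithm must have followed the finer terraces. Fading and moving at bounded speed create no stationary points, and the curvatures of all terraces have a finite sum.

### 3.3 Sharpness and Scope

SGD attains the second entry of the minimum up to a constant (Ghadimi and Lan, 2013), and $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. Theorem 3.1 is therefore tight in both norms for all values of its parameters.

Some restriction on $d$ is necessary, because $\mathcal O(1/\epsilon)$ randomized exact queries suffice for $d=1$ (Chewi et al., 2023). We have not optimized the number 16, and our constant $c$ is extremely small. The proof also uses the unbounded domain and the freshness of the noise at each query.

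## 4 Lower Bounds for Sign Messages with Momentum

We now replace the Gaussian answers by the one-bit messages of MVSM.

### 4.1 Problem Formulation and Assumptions

For $\|v\|_\infty\le G$, let $S_G(v)\in\{-1,1\}^d$ have independent coordinates and mean $v/G$. We study the easiest distributed case, in which all $n$ nodes hold the same function $f$ and compute exact gradients.

**Assumption 3** (Sign messages). Each node maintains
$$v_1=\nabla f(x_1),\qquad v_t=(1-\beta)v_{t-1}+\beta\nabla f(x_t),$$
and sends an independent draw of $S_G(v_t)$ in round $t$.

A *server* is any algorithm, in the sense of Section 3.1, whose answer in round $t$ consists of these $n$ messages. Its memory and downlink are unlimited. Both versions of MVSM are examples.

### 4.2 The Lower Bound

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $d\ge16$, $n\ge1$, $\beta\in(0,1]$ and $L,\Delta,G>0$. Put $\lambda=L\Delta/G^2$ and suppose that
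$$T\ge\max\{\lambda^{-1},\lambda^{99}\}\cdot\max\{1,d/n\}. \tag{2}$$
For every server, there is a $C^\infty$ function $f$ satisfying Assumption 1 and $\sup_x\|\nabla f(x)\|\le G/2$ such that, under Assumption 3,
$$
\sqrt d\;\mathbb E\|\nabla f(\hat x)\|\ \ge\ \mathbb E\|\nabla f(\hat x)\|_1\ \ge\ c\sqrt d\left(\sqrt{\frac{L\Delta}{T}}+\Big(\frac{dG^2L\Delta}{nT}\Big)^{1/4}\right).
$$

**Remark:** The bound is attained for $\beta=1$ by a server that runs SGD on $G$ times the average message, whose variance is at most $dG^2/n$. For fixed $L,\Delta,G$, no change of server rule can improve Theorem 4.4 of Jiang et al. (2025) by more than a factor of order $n^{1/4}$. The term $d^{1/2}T^{-1/2}$ in their Theorem 4.2 is also necessary, however large $n$ is.

The same instance limits all other communication schemes when the gradient noise is as large as the bounded-gradient assumption allows.

**Corollary 4.2.** Let $d\ge16$ and assume (2). Suppose that in round $t$ each node receives an independent stochastic gradient $G\,S_G(\nabla f(x_t))$. Then the conclusion of Theorem 4.1 holds for every algorithm, with unrestricted communication.

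**Remark:** This oracle is unbiased and bounded by $G$ in the $l_\infty$-norm. Its variance is of order $dG^2$. Such a variance is needed for the corollary, since SGD has a dimension-free $l_2$ rate when the variance is fixed.

**Core of the analysis.** A maximal inequality gives a position on the hidden path near which the algorithm makes few queries at every scale. We erase the path beyond this position. In the erased problem, the algorithm is exponentially unlikely in the dimension to find the endpoint, or to query much of the missing signal. A stopped likelihood ratio transfers this conclusion to the true problem.

## 5 Conclusion

For unconstrained smooth problems with fresh Gaussian noise, the minimax rate has the same form in every dimension $d\ge16$, and Signum attains its dependence on $d$ and $T$. Under condition (2) and in the same dimensions, MVSM-v2 uses its messages optimally up to a factor of order $n^{1/4}$. Our results do not settle the stochastic rate for $2\le d\le15$.

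## Appendix A. The Hard Function

Let $m\ge15$ and write points as $x=(s,y)\in\mathbb R\times\mathbb R^m$. The letter $C$ and the notation $\mathcal O(\cdot)$ involve absolute constants only. In particular, they do not depend on $m$, on the level $l$, or on the length $K$ introduced below.

### A.1 Construction

Fix a $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $0<\theta'\le2$ on $(0,1)$. The *bump* with center $z$ and radius $\rho$ is
$$\psi_{z,\rho}(y)=\theta\big(2-2\|y-z\|/\rho\big).$$
It equals $1$ for $\|y-z\|\le\rho/2$ and $0$ for $\|y-z\|\ge\rho$.

**Scales.** For each level $l\ge0$, define
$$r_l=2^{48(5/4)^l},\qquad \mu_l=2^lr_{l+1},\qquad p_l=2^{l+4}\mu_l .$$
Then $r_{l+1}/r_l=r_l^{1/4}\ge2^{12+3l}$. For each fixed $q>0$, the sequence $4^lr_l^{-q}$ is summable. Since $(5/4)^2<1.6$ and $(5/4)^3<1.96$, we have
$$2p_l\le\mu_{l+1},\qquad p_{l+1}\le Cr_l^{1.6},\qquad p_{l+2}\le Cr_l^{1.96}. \tag{3}$$

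**Phases.** For $j\ge1$, the $j$-th *window* of level $l$ is the interval $[jp_l,\,jp_l+3\mu_l]$ of values of $s$. Its three consecutive parts of length $\mu_l$ are the *fade*, the *move* and the *growth*. Outside its windows, the level *rests*. Within a phase of level $l$ that starts at $s_0$, we write $\vartheta=\theta((s-s_0)/\mu_l)$.

**Centers.** Let the *knots* $u_{l,j}$, for $l\ge0$ and $j\ge1$, be independent. The knot $u_{l,j}$ is uniform in the centered ball of radius $r_{l+1}/16$ in $\mathbb R^m$. Put $u_{l,0}=0$. The knots are the only randomness in the construction.

Let $w_l(s)=(1-\vartheta)u_{l,j-1}+\vartheta u_{l,j}$ during the $j$-th move of level $l$. Extend $w_l$ continuously by keeping it constant outside the moves. Then
$$\|w_l\|\le r_{l+1}/16,\qquad \|w_l'\|\le2^{-l-2},\qquad \|w_l''\|\le C/r_{l+1}. \tag{4}$$
Define
$$Y_l(s)=\sum_{k\ge l}w_k(s),\qquad \chi_l(s,y)=\psi_{Y_l(s),r_l}(y).$$
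The sum is locally finite and vanishes for $s\le p_0$. By (4), $\|Y_l'\|\le1/2$ and $\|Y_l-Y_0\|\le r_l/8$. Moreover $\chi_l=1$ on the support of $\chi_{l-1}$, so $\chi_l\ge\chi_{l-1}$.

**Shapes.** Put $B_0=\chi_0$. For $l\ge1$, put
$$
B_l=\begin{cases}
\chi_l&\text{while level $l$ rests},\\
(1-\vartheta)\chi_l+\vartheta\chi_{l-1}&\text{during a fade},\\
\chi_{l-1}&\text{during a move},\\
\psi_{z,\rho},\quad (z,\rho)=(1-\vartheta)(Y_{l-1},r_{l-1})+\vartheta(Y_l,r_l)&\text{during a growth}.
\end{cases}
$$
The function $B_l$ is $C^\infty$ and takes values in $[0,1]$. It vanishes when $\|y-Y_l(s)\|\ge r_l$. During a growth this holds because the supporting ball is a convex combination of two balls that both lie in the ball of radius $r_l$ around $Y_l$.

**Heights.** In the interior of each move of level $l\ge1$, fix a deterministic *handover point* outside all windows of level $l-1$. Such a point exists by (3). For $s$ near it, $B_l=\chi_{l-1}=B_{l-1}$.

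Let $N_0(s)=s$. For $l\ge1$, let $N_l(s)$ be the value of $N_{l-1}$ at the last handover point of level $l$ that is at most $s$. If there is no such point, let $N_l(s)=0$. By induction, each $N_l$ is nondecreasing, and for $s\ge0$,
$$s=N_0\ge N_1\ge\dots\ge0,\qquad s-N_l(s)\le4p_l .$$
The last inequality holds because the first handover point and the gaps between handover points are at most $2p_l$, while $4p_{l-1}\le2p_l$.

For $s\ge-1$, set $h_0=s+2-N_1$ and $h_l=N_l-N_{l+1}$ for $l\ge1$. By (3),
$$1\le h_0\le C,\qquad 0\le h_l\le Cr_{l-1}^{1.96}\quad(l\ge1),\qquad \sum_lh_l=s+2. \tag{5}$$
Also $h_l(s)=0$ for $l\ge1$ and $s\le p_l$. Define
$$\Phi=\sum_{l\ge0}h_lB_l=(s+2)\chi_0+\sum_{l\ge1}N_l\,(B_l-B_{l-1}).$$
Each $N_l$ with $l\ge1$ jumps only where $B_l-B_{l-1}$ vanishes for all nearby $s$. Hence $\Phi$ is $C^\infty$, and we may differentiate it as if $h_0'=1$ and $h_l'=0$ for $l\ge1$.

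**The function.** Fix $K\ge4p_0$, and define
$$\kappa(s)=\int_0^s\theta(q+1)\,\theta(2-q/K)\,dq,\qquad \Theta(s)=\int_0^s\theta(q)\,dq,\qquad \langle y\rangle=\sqrt{1+\|y\|^2}.$$
Thus $\kappa(s)=s$ on $[0,K]$, $0\le\kappa'\le1$, and $-1\le\kappa\le2K$. The hard function is
$$F(s,y)=b(s,y)-2\Phi(\kappa(s),y),\qquad b(s,y)=s+2\Theta(\langle y\rangle-s).$$
The derivatives of the background $b$ are
$$\partial_sb=1-2\theta(\langle y\rangle-s),\qquad \nabla_yb=2\theta(\langle y\rangle-s)\,y/\langle y\rangle. \tag{6}$$

### A.2 Regularity

**Lemma A.1.** There is an absolute constant $C_1$ such that, for all knots,
$$\|\nabla^2F\|\le C_1,\qquad \|\nabla F\|\le C_1K^{0.49},\qquad F(0)-\inf F\le10K.$$

*Proof.* By (4), every moving bump $\psi=\psi_{z(s),\rho(s)}$ in the construction satisfies
$$\|z-Y_0\|\le\rho/8,\qquad \|z'\|+|\rho'|\le C,\qquad \|z''\|+|\rho''|\le C/\rho. \tag{7}$$
For a growing bump, use $z=Y_l+(1-\vartheta)w_{l-1}$ and $\rho\le r_l\le\mu_l$.

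The first two derivatives of $\psi_{0,1}$ are bounded independently of $m$. The chain rule therefore gives, for derivatives in $(s,y)$,
$$\|\nabla\psi\|\le C/\rho,\qquad \|\nabla^2\psi\|\le C/\rho^2,\qquad |\partial_s\psi|\le C\|\nabla_y\psi\|. \tag{8}$$
The last bound follows from $\partial_s\psi=-\langle\nabla_y\psi,\ z'+\rho'(y-z)/\rho\rangle$.

For $l\ge1$, the bumps in $B_l$ have radius at least $r_{l-1}$, and $\mu_l\ge r_{l-1}$. Hence $\|\nabla B_l\|\le C/r_{l-1}$ and $\|\nabla^2B_l\|\le C/r_{l-1}^2$. By (5), for $-1\le s\le2K$,
$$\|\nabla^2\Phi\|\le C+C\sum_{l\ge1}r_{l-1}^{-0.04}\le C,$$
$$\|\nabla\Phi\|\le C+C\sum_{l\ge1}\frac{h_l}{r_{l-1}}\le C+C(2K)^{0.49}\sum_{l\ge1}\frac{h_l^{0.51}}{r_{l-1}}\le CK^{0.49}. \tag{9}$$
The last sum is bounded because $1.96\cdot0.51<1$.

The first two derivatives of $b$ are bounded. Composition with $\kappa$ adds the term $\kappa''\partial_s\Phi$ to the Hessian. On $[-1,0]$ this term is bounded, since there $\Phi=h_0\chi_0$. On $[K,2K]$ it is bounded by (9), since $|\kappa''|\le2/K$. Elsewhere it is zero.

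Finally, $\Theta(q)\ge\max\{q-1,0\}$ gives $b\ge|s|\ge0$. Also $b(0)\le2$ and $0\le\Phi\le2K+2$. The gap is thus at most $4K+6\le10K$. ∎

### A.3 Location of the Stationary Points

**Lemma A.2.** There is an absolute constant $\delta>0$ such that, for all knots, $\|\nabla F(s,y)\|\le\delta$ implies
$$s>K\qquad\text{and}\qquad\|y-Y_0(\kappa(s))\|\le r_0 .$$

*Proof.* Evaluate $\Phi$ and all its ingredients at $\bar s=\kappa(s)$. Expanding the fades, write $\Phi=\sum_iq_i\psi_i$ with weights $q_i\ge0$ and bumps $\psi_i$.

We first show that the $y$-gradients cannot cancel:
$$\|\nabla_yb\|+2\sum_iq_i\|\nabla_y\psi_i\|\le2\|\nabla_yF\|\le2\delta. \tag{10}$$
This is immediate if every $q_i\nabla_y\psi_i$ is zero, so suppose otherwise. Whenever $\nabla_y\psi_i\ne0$, we have $\|y-z_i\|\ge\rho_i/2$, and $-\nabla_y\psi_i$ is a positive multiple of $y-z_i$. By (7), its angle with $y-Y_0$ has cosine at least $1/2$.

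If $\bar s\le p_0$, then $Y_0=0$, so $\nabla_yb$ is a nonnegative multiple of $y-Y_0$. If $\bar s>p_0$, every bump of positive weight belongs to a level with $p_l\le\bar s$ and so has radius at most $2^{-16}\bar s$. Since $\|Y_0\|\le\bar s/2$, on its support we have $\langle y\rangle<\bar s\le s$, and hence $\nabla_yb=0$. In both cases, projecting $\nabla_yF$ onto the direction $y-Y_0$ proves (10).

Combining (8) and (10) gives
$$\partial_s\Phi=\chi_0-W+\mathcal O(\delta),\qquad W=\sum_{l\ge1\text{ fading}}h_l\,\vartheta'\,(\chi_l-\chi_{l-1})\ge0. \tag{11}$$
Since $h_0\ge1$, inequality (10) also gives $\|\nabla_y\chi_0\|\le\delta$. As $\theta'>0$ on $(0,1)$, it follows that $\chi_0\le\gamma$ or $\chi_0\ge1-\gamma$. Here $\gamma$ depends only on $\delta$ and tends to zero with $\delta$.

*Case $\chi_0\le\gamma$.* If $\|y\|\ge1$, then (6) and (10) give $\partial_sb\ge1-3\delta$. If $\|y\|<1$, then $Y_0\ne0$, because otherwise $\chi_0=1$. In that case $s\ge p_0>\langle y\rangle$ and $\partial_sb=1$. By (11),
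$$\partial_sF=\partial_sb-2\kappa'\partial_s\Phi\ge1-\mathcal O(\gamma+\delta).$$
For small $\delta$, this contradicts $\|\nabla F\|\le\delta$.

*Case $\chi_0\ge1-\gamma$.* Now $\|y-Y_0\|\le r_0$ and $\chi_l=1$ for all $l\ge1$. Only level 1 can contribute to $W$, so $W\le C\gamma$ and $\partial_s\Phi\ge1-\mathcal O(\gamma+\delta)>0$. If $s\le0$, then $\partial_sb=-1$, so $\partial_sF\le-1$. If $0\le s\le K$, then $\kappa'=1$, so $\partial_sF\le-1+\mathcal O(\gamma+\delta)$. For small $\delta$, only $s>K$ remains. ∎

## Appendix B. The Query Lower Bound

One argument covers Gaussian answers and sign messages. For probability measures $P$ and $Q$, let $D_2(P\|Q)=\log\int(dP/dQ)^2\,dQ$, with value $\infty$ unless $P\ll Q$.

**Definition B.1.** A *channel* answers the $t$-th query with a fresh draw from a law $\mathsf P_t(g_1,\dots,g_t)$, where $g_k$ is the gradient at the $k$-th query. It has *noise level* $\nu>0$ and *range* $\Gamma\in(0,\infty]$ if
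$$\sum_{k\le t}D_2\big(\mathsf P_k(g_1,\dots,g_k)\,\big\|\,\mathsf P_k(g_1',\dots,g_k')\big)\le\frac1{\nu^2}\sum_{k\le t}\|g_k-g_k'\|^2$$
for all $t$ and all sequences of vectors of norm at most $\Gamma$ with $g_1=g_1'$. By convention, every channel has noise level $0$.

**Proposition B.2.** There are absolute constants $c_0>0$ and $C_2\ge C_1$ with the following property. Consider a channel on $\mathbb R^{m+1}$ with noise level $\nu\ge0$ and range at least $C_2K^{0.49}$. If
$$T\le c_0K\max\{1,m\nu^2\},$$
then every algorithm run on the random function $F$ satisfies $\mathbb P(\|\nabla F(\hat x)\|\le\delta)\le1/2$.

*Proof.* Write the queries as $x_t=(s_t,y_t)$. We call the event $\|\nabla F(\hat x)\|\le\delta$ *success*.

**Step 1: choosing a cut.** Call $a\in[0,K/2]$ *admissible* if it lies in none of the intervals $[jp_l-\mu_l,\,jp_l+3\mu_l]$ with $l,j\ge1$. At most $K/p_l$ such intervals of level $l$ meet $[0,K/2]$. Their total length over all levels is at most $\sum_{l\ge1}4\mu_lK/p_l=K/4$. The admissible set thus has measure at least $K/4$.

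Put $\Lambda=48T/K$. Call $a$ *crowded* if, for some $\ell>0$, more than $2\Lambda\ell$ queries satisfy $|\kappa(s_t)-a|\le\ell$. Apply the Hardy–Littlewood weak-type inequality to the measure with a unit mass at each $\kappa(s_t)$. It shows that, in every run, the crowded set has measure at most $3T/\Lambda=K/16$. By Fubini's theorem, some deterministic admissible $a$ is crowded with probability at most $1/4$. Fix this $a$.

Let $\alpha_l=j_lp_l$ be the start of the first window of level $l$ that begins after $a$. Let $e_l=\alpha_l+2\mu_l$ be the end of its move. Then $e_l\le a+2p_l$. Admissibility and (3) give $\alpha_{l+1}>a+\mu_{l+1}\ge e_l$. Hence
$$a<\alpha_0<e_0<\alpha_1<e_1<\cdots,$$
and each level $l\ge1$ rests on $[a,\alpha_l)$.

Divide $(a,\infty)$ into the *zones* $Z_{-1}=(a,e_0)$ and $Z_l=[e_l,e_{l+1})$ for $l\ge0$. A query belongs to the zone that contains $\kappa(s_t)$, if there is one. When $a$ is not crowded,
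$$Z_l\text{ receives at most }4\Lambda p_{l+1}\text{ queries, for every }l\ge-1. \tag{12}$$
Modify the algorithm so that, just before it would violate (12), it switches to querying $0$ in all remaining rounds. This changes the success probability by at most $1/4$. It suffices to show that the modified algorithm succeeds with probability at most $1/4$.

**Step 2: erasing the path after the cut.** Call $u_{l,j}$ a *past* knot if $j<j_l$, and a *future* knot otherwise. For $s>a$, define
$$\omega_k(s)=1-\theta\Big(\frac{s-\alpha_k}{\mu_k}\Big),\qquad \Phi^0(s,y)=\sum_{k\ge1}h_k(a)\,\omega_k(s)\,\chi_k(a,y).$$
In words, the terraces present at the cut stay in place and then fade away.

Let $g^0(s,y)=\nabla F(s,y)$ for $s\le a$. For $s>a$, let $g^0$ be the gradient of $b(s,y)-2\Phi^0(\kappa(s),y)$. The field $g^0$ depends only on past knots. The estimate (9) also gives $\|g^0\|\le C_2K^{0.49}$ for a suitable $C_2\ge C_1$.

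On $[a,\alpha_k+\mu_k)$, no level $k'\ge k\ge1$ is in a move. Thus $Y_k$ and $h_k$ are constant there. Beyond this interval, $\omega_k=0$. Therefore, for all $s>a$,
$$\Psi:=\Phi-\Phi^0=h_0\chi_0+\sum_{k\ge1}h_k(B_k-\omega_k\chi_k).$$
For $a<s<e_k$, we have $B_k-\omega_k\chi_k=(1-\omega_k)\chi_{k-1}$, and this is zero before $\alpha_k$. It follows that $\Psi=h_0\chi_0$ on $Z_{-1}$, and
$$\Psi=\sum_{k\le l}h_kB_k+h_{l+1}(1-\omega_{l+1})\chi_l\qquad\text{near every }s\in Z_l,\ l\ge0.$$
The last expression vanishes when $\|y-Y_l(s)\|\ge r_l$. By (5) and (8), its gradient has norm at most $Cr_l$.

Call a query in $Z_l$, $l\ge0$, a *hit* if $\|y_t-Y_l(\kappa(s_t))\|\le r_l$. We have shown that
$$
\|\nabla F(x_t)-g^0(x_t)\|\le\begin{cases}C&\text{for a query in }Z_{-1},\\ Cr_l&\text{for a hit in }Z_l,\\ 0&\text{for every other query}.\end{cases} \tag{13}
$$

Now fix $l\ge0$, $s\ge e_l$ and $y$. The vector $w_l(s)$ is a convex combination of two future knots, one of which has weight at least $1/2$. Given all other knots, $Y_l(s)$ is uniform in a ball of radius at least $r_{l+1}/32$. Comparing volumes gives
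$$\mathbb P\big(\|y-Y_l(s)\|\le r_l\ \big|\ \text{past knots}\big)\le\pi_l:=\big(32\,r_l^{-1/4}\big)^m. \tag{14}$$
Here $\pi_0=2^{-7m}$. Since $m\ge15$ and $r_l^{1/4}\ge2^{12}$, we also have $\pi_l\le C\,2^{-7m}r_l^{-15/4}$.

**Step 3: the erased experiment.** Let $\mathbb P$ be the joint law of the knots, the seed and the answers for the modified algorithm. Let $\mathbb Q$ be the corresponding law when the channel is fed $g^0(x_t)$ instead of $\nabla F(x_t)$. Hits and success still refer to the true knots. Under $\mathbb Q$, the future knots are independent of the past knots, the queries and the output taken together.

We have $e_0\le K/2+2p_0\le K$. Lemma A.2 and (14) with $l=0$ therefore give
$$\mathbb Q(\text{success})\le2^{-7m}. \tag{15}$$

Define
$$\mathcal E_t=\sum_{k\le t}\|\nabla F(x_k)-g^0(x_k)\|^2,\qquad H=\sum_{l\ge0}r_l^2\cdot\#\{\text{hits in }Z_l\}.$$
Let $J\le4\Lambda p_0$ be the number of queries in $Z_{-1}$. By (13), $\mathcal E_T\le C(J+H)$. By (3), (12) and (14),
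$$\mathbb E_{\mathbb Q}H\le\sum_{l\ge0}4\Lambda p_{l+1}r_l^2\pi_l\le C\Lambda2^{-7m}\sum_{l\ge0}r_l^{1.6+2-3.75}\le C\Lambda2^{-7m}.$$
The convergence of this series is the reason for requiring $m\ge15$.

Recall that $\Lambda\le48c_0\max\{1,m\nu^2\}$. For a sufficiently small $c_0$, we claim that
$$\mathbb Q(\mathcal E_T>m\nu^2)\le2^{-7m}. \tag{16}$$
If $m\nu^2\le1$, then $J<1$, so $J=0$, and $\mathcal E_T>0$ requires $H\ge1$. If $m\nu^2>1$, then $CJ\le m\nu^2/2$, and $\mathcal E_T>m\nu^2$ requires $CH>m\nu^2/2$. In both cases, Markov's inequality proves (16).

**Step 4: changing the measure.** Condition on the knots and the seed. Let $\tau$ be the largest $t\le T$ with $\mathcal E_t\le m\nu^2$. The quantity $\mathcal E_t$ is nondecreasing and is determined by the first $t-1$ answers. Hence $\tau$ is a stopping time.

Let $\zeta_t$ be the $D_2$-divergence of the true conditional law of the $t$-th answer from the erased one. Since $x_1=0$ and $a\ge0$, the two first gradients agree. Definition B.1 then gives $\sum_{t\le\tau}\zeta_t\le m$. This also holds for $\nu=0$, because the two gradient sequences then agree up to time $\tau$.

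Let $M_t$ be the likelihood ratio of the first $\min\{t,\tau\}$ answers. Under $\mathbb Q$, the process
$$M_t^2\exp\Big(-\sum_{k\le\min\{t,\tau\}}\zeta_k\Big)$$
is a martingale with mean one. Thus $\mathbb E_{\mathbb Q}M_T^2\le e^m$, and this remains true after averaging over the knots and the seed.

The event $\mathcal B=\{\tau<T\}\cup\{\tau=T\text{ and success}\}$ contains success. It is determined by the knots, the seed and the first $\tau$ answers. By the Cauchy–Schwarz inequality, (15) and (16),
$$\mathbb P(\mathcal B)=\mathbb E_{\mathbb Q}[M_T\mathbf 1_{\mathcal B}]\le\big(e^m\cdot2\cdot2^{-7m}\big)^{1/2}\le\frac14. \qquad ∎$$

**Remark:** For $\nu=0$, the oracle may also return the value and all derivatives of $F$. In this case $Z_{-1}$ receives no query, and $\Psi$ vanishes near every query in another zone that is not a hit. The true and erased runs therefore coincide until the first hit, and Step 3 applies.

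## Appendix C. Proofs of Theorems 3.1 and 4.1

We first rescale the hard function and embed it so that its gradients are dense.

**Lemma C.1.** There is an absolute constant $c>0$ with the following property. Let $d\ge16$, and consider a channel on $\mathbb R^d$ with noise level $\nu$ and range $\Gamma$. For every algorithm with $T$ queries, there is a $C^\infty$ function $f$ satisfying Assumption 1 and $\sup\|\nabla f\|\le\Gamma$ such that
$$\mathbb E\|\nabla f(\hat x)\|_1\ge c\sqrt{dL\Delta}\,\min\left\{1,\ \Big(\frac{\Gamma^2}{L\Delta}\Big)^{25},\ \frac1{\sqrt T}+\Big(\frac{d\nu^2}{L\Delta T}\Big)^{1/4}\right\}.$$

*Proof.* Kashin's theorem (1977) provides an absolute constant $c_1>0$ and a subspace of $\mathbb R^d$ of dimension $\lfloor d/2\rfloor$ on which $\|v\|_1\ge c_1\sqrt d\,\|v\|$. For $16\le d<32$, any 16-dimensional subspace has this property with $c_1=32^{-1/2}$.

Put $m+1=\max\{16,\lfloor d/2\rfloor\}$, so that $m\ge15$ and $m\ge d/3$. Let the rows of $U\in\mathbb R^{(m+1)\times d}$ be an orthonormal basis of such a subspace. For a large absolute constant $C_3\ge4p_0$, set
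$$K=C_3\max\left\{1,\ \Big(\frac{L\Delta}{\Gamma^2}\Big)^{50},\ \min\Big\{T,\sqrt{\frac{L\Delta T}{d\nu^2}}\Big\}\right\},\qquad \varepsilon=\sqrt{\frac{L\Delta}{10C_1K}},$$
where the inner minimum is $T$ if $\nu=0$. Define
$$f(x)=\frac{C_1\varepsilon^2}{L}\,F\Big(\frac{L}{C_1\varepsilon}\,Ux\Big).$$
Then $\nabla f=\varepsilon U^\top\nabla F$, and Lemma A.1 shows that $f$ satisfies Assumption 1.

Since $U^\top$ is an isometry, an algorithm for $f$ is an algorithm for $F$ with a channel of noise level $\nu/\varepsilon$ and range $\Gamma/\varepsilon$. For large $C_3$, the choice of $K$ ensures that
$$\varepsilon C_2K^{0.49}\le C\sqrt{L\Delta}\,K^{-0.01}\le\Gamma$$
and
$$c_0K\max\Big\{1,\frac{m\nu^2}{\varepsilon^2}\Big\}=c_0\max\Big\{K,\frac{10C_1m\nu^2K^2}{L\Delta}\Big\}\ge T.$$
Thus $\sup\|\nabla f\|\le\Gamma$, and Proposition B.2 applies. With probability at least $1/2$, we have $\|\nabla f(\hat x)\|_1\ge c_1\sqrt d\,\varepsilon\delta$. Some fixed choice of knots therefore gives $\mathbb E\|\nabla f(\hat x)\|_1\ge c_1\sqrt d\,\varepsilon\delta/2$. Substituting the value of $K$ completes the proof. ∎

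In both theorems, the first inequality is $\|v\|_1\le\sqrt d\,\|v\|$. It remains to prove the second.

**Proof of Theorem 3.1.** For $\nu>0$, we have $D_2(\mathcal N(g,\nu^2I)\,\|\,\mathcal N(g',\nu^2I))=\|g-g'\|^2/\nu^2$. Assumption 2 therefore describes a channel with $\nu^2=\sigma^2/d$ and $\Gamma=\infty$. The case $\sigma=0$ corresponds to $\nu=0$. Lemma C.1 gives the claim. ∎

**Proof of Theorem 4.1.** Two random signs with means $q$ and $q'$ have divergence
$$D_2=\log\Big(1+\frac{(q-q')^2}{1-q'^2}\Big)\le2(q-q')^2\qquad\text{if }|q'|\le\tfrac12 .$$
Consider two gradient sequences of norm at most $G/2$ with $g_1=g_1'$, and let $v_t$ and $v_t'$ be their momenta. The momenta also have norm at most $G/2$. By independence across nodes and coordinates, the two laws of the messages in round $t$ have divergence at most $2n\|v_t-v_t'\|^2/G^2$.

We have $v_1=v_1'$, and convexity gives
$$\|v_t-v_t'\|^2\le(1-\beta)\|v_{t-1}-v_{t-1}'\|^2+\beta\|g_t-g_t'\|^2 .$$
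Summing and dividing by $\beta$ yields $\sum_{k\le t}\|v_k-v_k'\|^2\le\sum_{k\le t}\|g_k-g_k'\|^2$. Hence, for every $\beta\in(0,1]$, Assumption 3 describes a channel with $\nu^2=G^2/(2n)$ and $\Gamma=G/2$.

Lemma C.1 now gives
$$\mathbb E\|\nabla f(\hat x)\|_1\ge c\sqrt{dL\Delta}\,\min\left\{1,\ (4\lambda)^{-25},\ \frac1{\sqrt T}+\Big(\frac{d}{2\lambda nT}\Big)^{1/4}\right\}.$$
Under (2), both $T^{-1/2}$ and $(d/(\lambda nT))^{1/4}$ are at most $\min\{1,\lambda^{-25}\}$. The minimum is therefore at least an absolute constant times its third entry, which proves the theorem. ∎

**Proof of Corollary 4.2.** The stochastic gradients are $G$ times the messages in Assumption 3 with $\beta=1$. An algorithm that sees all of them is a server for that channel, so Theorem 4.1 applies. ∎
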